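# Why Does Eliminating Words Catch the Chameleon? A Short Proof of the Achievability Bound in The Chameleon Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In The Chameleon, players who share a secret word try to expose an uninformed player while keeping the word from it. Karabag, Sobotka, and Topcu showed that, with $N$ players and $l(N+1)$ words, a word-elimination strategy wins with probability at least $\frac{\log(N+1)+0.4}{N}\frac{l-1}{l}$ against every opponent. We give a simpler proof of this result for the same strategy and with the same constant. We view the default vote as one extra turn, after which a single counting step covers every response of the chameleon and every way of catching it. The proof uses no outside result and is tight: the worst-case winning probability is exactly $\frac{H_N}{N}\frac{l-1}{l}$, where $H_N$ is the $N$th harmonic number. We also examine the three accompanying bounds for stationary strategies. We prove one with a better constant. The other two are false as printed, and we give counterexamples and short proofs of corrected versions.

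## 1 Introduction

A player who demonstrates knowledge of a secret in public risks giving the secret away. Karabag, Sobotka, and Topcu [1] studied this tension in the board game The Chameleon to obtain benchmarks for agents based on large language models (LLMs).

Their analysis consists of four propositions. The first three concern stationary strategies, which ignore earlier responses. The fourth, which we take as their main theorem, shows that a history-dependent strategy $\pi^{amb}$ achieves a winning probability of order $\log(N)/N$. Under $\pi^{amb}$, each informed player removes $l$ incorrect words from a public list.

The proof in [1] first splits on whether the chameleon announces a list of the prescribed size. If it does, the proof computes the probabilities of two winning events separately, and bounds their sum through an estimate involving the Euler–Mascheroni constant. This computation presumes that the chameleon's list is contained in the previous one. Lists of other sizes are handled by an asserted comparison with the first case.

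These distinctions are unnecessary. Whatever the chameleon says, at least $l$ of the remaining secrets would expose it, and it cannot tell these secrets apart afterwards. This one fact bounds both the chance of catching the chameleon and the chance that it then guesses correctly.

Our contributions are as follows.

- We prove the main theorem of [1] at full strength, without distinguishing between types of responses (Proposition 4). The proof, in Appendix A.2, is independent of the results on stationary strategies.
- We give short proofs for the stationary strategies (Propositions 1–3). We cannot prove Propositions 1 and 3 of [1] as printed, because they are false (Appendix A.3). We prove corrected forms.

Our propositions carry the same numbers as their counterparts in [1].

## 2 Related Work

***The Chameleon and hidden-role games:*** The model, the strategy $\pi^{amb}$, and the bound are due to [1]. So are two ingredients that we retain: the uniformity of the secret over the remaining words, and the detection probability $1/(N+2-c)$ for a chameleon in position $c$. The exact value is also implicit there for a chameleon that follows the elimination rule, since the two terms computed in [1] add up to it. Later works [2, 3] use the game in experiments on LLMs, and [4] studies equilibria of hidden-role games in general. We know of no other proof of the bound.

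***Authentication codes:*** Counting the keys under which a forged message is accepted is a standard way to analyze impersonation, going back to Simmons [5]; see also [6]. We use the complementary set of keys, those under which the message is rejected. In The Chameleon, this set also describes what the impostor knows once it is caught.

***Hypothesis testing:*** Our tools for stationary strategies are classical. They are Pinsker's inequality, its refinement by Ordentlich and Weinberger [7], the Bhattacharyya bound [8], and Doeblin's common component of several distributions (see [9]). The Bhattacharyya bound replaces the pairwise empirical tests of [1]. The main theorem needs none of these tools.

## 3 The Chameleon Game

### 3.1 Rules and Notation

We use the model of [1].

***Identities and the secret word:*** There are $N\ge 3$ players and a public set $W=\{w_1,\dots,w_K\}$ of words. The chameleon's index $c\in\{1,\dots,N\}$ and the secret $w^*\in W$ are uniform and independent. The chameleon is told its role but not $w^*$. The non-chameleons are told $w^*$ but not $c$.

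***Gameplay:*** For $i=1,\dots,N$ in order, player $i$ publicly gives a response $r_i$ from a countable set $R$.

***Voting and the second chance:*** All players vote simultaneously, and a player with the most votes is *accused*. An accused chameleon makes one guess at $w^*$. We allow this guess to depend on the votes as well as the responses.

***Winning conditions:*** The non-chameleons win exactly when the chameleon is accused and its guess is wrong.

Logarithms are natural, and $H_N=1+\frac12+\dots+\frac1N$.

### 3.2 What Makes the Analysis Challenging?

A lower bound must hold against every chameleon, including one that removes too many words, removes too few, or restores words that were already removed. In addition, the reactions of the other players carry information about the secret. A chameleon could therefore give a malformed response on purpose to improve its final guess. Our proof covers all such responses by using only the number of secrets for which a response is acceptable.

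## 4 Theoretical Analysis of the Non-Chameleon Strategies

The non-chameleons fix a strategy before the game. The chameleon chooses its own, possibly randomized, strategy with knowledge of theirs. We state the results here and prove them in the appendix.

### 4.1 Converse Results for Stationary Strategies

Under a stationary strategy with secret $w$, the non-chameleons draw their responses independently from a distribution $\mathcal D^w$.

**Definition 1** ([1]). A stationary strategy is *$\alpha$-KL pairwise concealing* if $KL(\mathcal D^w\|\mathcal D^{w'})\le\alpha$ for all $w,w'\in W$.

Call the vote *response-determined* if the distribution of the accused player depends only on $w^*$ and the responses, and not otherwise on $c$ or on the chameleon's vote. The proof of Proposition 1 in [1] uses this property. It holds whenever all non-chameleons vote for one player computed from $w^*$ and the responses.

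**Proposition 1.** *Against an $\alpha$-KL pairwise concealing strategy with a response-determined vote, some chameleon strategy ensures*

$$
\Pr(\text{Non-chameleons win})\le\min\left\{\frac1N+\frac{N-1}{N}\,\frac{K-1}{K}\sqrt\alpha,\ \ \frac{e^{(K-1)(\alpha+\sqrt{\alpha/2})}}{N}\right\}.
$$

The bound printed in [1] is $\frac1N+\frac{N-1}{N^2}\sqrt{(K-1)\alpha/K}$. Its derivation loses a factor of $N$ in a double sum, and Example 1 shows that it fails. Our first bound implies the version with that factor restored. Our second bound recovers the intended $O(1/N)$ rate for fixed $K$ and $\alpha$.

**Proposition 2.** *Under an $\alpha$-KL pairwise concealing strategy, every randomized estimator $\mathcal A$ of $w^*$ from the $N-1$ non-chameleon responses $\mathbf r$ satisfies*

$$
\Pr(\mathcal A(\mathbf r)=w^*)\le\frac1K+\frac{K-1}{K}\sqrt{\frac{(N-1)\alpha}{2}}.
$$

This improves the second term of the bound in [1] by a factor of $\sqrt2$.

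**Definition 2** ([1]). For $\alpha>0$, a stationary strategy is *$\alpha$-L1 pairwise revealing* if $\|\mathcal D^w-\mathcal D^{w'}\|_1\ge\alpha$ for all $w\ne w'$.

Let $g(p)=\frac1{1-2p}\log\frac{1-p}{p}$, with $g(\frac12)=2$ and $g(0)=g(1)=\infty$. For $w\ne w'$, split $R$ into three classes by the sign of $\mathcal D^w-\mathcal D^{w'}$. The quantity $\varphi(w,w')$ of [1] is the minimum of $g(\mathcal D^w(A))$ over unions $A$ of these classes. We set $\varphi=\min_{w\neq w'}\varphi(w,w')$, so that $\varphi$ does not depend on the random secret.

**Proposition 3.** *Against an $\alpha$-L1 pairwise revealing strategy, some chameleon strategy ensures*

$$
\Pr(\text{Non-chameleons win})\le\frac{K-1}{2}\min\left\{\Big(1-\frac{\alpha^2}{4}\Big)^{(N-1)/2},\ \ e^{-(N-1)\alpha^2\varphi/16}\right\}.
$$

The bound printed in [1] is $6(K-1)e^{-(N-1)\alpha\varphi/2}$. The last step of its derivation replaces $\alpha^2/16$ by $\alpha/2$, and Example 2 shows that it fails. The exponential decay in $N$ remains true.

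### 4.2 Achievability Result for the Elimination Strategy

Let $K=l(N+1)$ for a positive integer $l$, and let $R=2^W\cup\{null\}$. Put $r_0=W$ and

$$m_i=l(N+1-i).$$

Call $r_i$ *valid* if it is a set of $m_i$ words that contains $w^*$. The strategy $\pi^{amb}$ of [1] is the following.

- **Turn $i$.** If $r_{i-1}$ is valid, remove from it a uniformly random set of $l$ words other than $w^*$, and announce what remains. Otherwise, say $null$.
- **Vote.** Vote for the speaker of the first invalid response, or for player 1 if there is none.

**Remark 1.** The displayed definition in [1] leaves the condition $r_i\subseteq r_{i-1}$ for non-chameleons implicit. The accompanying description, Figure 3, and proof in [1] all use it. We do not impose it on the chameleon, and the vote does not check it.

**Proposition 4 (main theorem).** *Against every chameleon strategy, $\pi^{amb}$ achieves*

$$
\Pr(\text{Non-chameleons win})\ \ge\ \frac{H_N}{N}\,\frac{l-1}{l}\ \ge\ \frac{\log(N+1)+0.4}{N}\,\frac{l-1}{l}.
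$$

*Some chameleon strategy attains equality in the first inequality.*

To see the idea, imagine that play continues around the table for one more turn. Player 1 must then remove the last $l$ words, which include the secret. The default vote for player 1 thus becomes an ordinary vote for the first invalid response. At turns $2,3,\dots,N+1$, removing $l$ words blindly hits the secret with probability $\frac1N,\frac1{N-1},\dots,1$, and these numbers sum to $H_N$.

## 5 Conclusions

The guarantee for $\pi^{amb}$ follows from one count: every response of the chameleon is invalid for at least $l$ equally likely secrets, all of which produce the same reaction. The count is tight, so no malformed response serves the chameleon better than following the elimination rule. For stationary strategies, two bounds of [1] need correction. For a fixed word set and a response-determined vote, their qualitative conclusions stand.

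## A Appendix

### A.1 Proofs for the Converse Results

Suppose that $J$ is uniform on $\{1,\dots,M\}$ and that $\hat J$ is a randomized estimate of $J$ from a sample of $P_J$. We have $P_j(\hat J=j)\le P_1(\hat J=j)+TV(P_j,P_1)$. Averaging over $j$ and applying Pinsker's inequality $TV\le\sqrt{KL/2}$ gives

$$
\Pr(\hat J=J)\le\frac1M+\frac{M-1}{M}\max_j\sqrt{KL(P_j\|P_1)/2}. \tag{1}
$$

**Proof of Proposition 1.** We bound the probability that the chameleon is accused. Given $w^*=w$, the accused player is an estimate of $c$ from the responses. Let $P_c$ denote the distribution of the responses given $w$ and $c$.

For the first bound, the chameleon samples its response from $\mathcal D^{w_1}$. The product distributions $P_c$ and $P_1$ differ in at most two factors, so $KL(P_c\|P_1)\le2\alpha$. They coincide if $w=w_1$. Apply (1) with $M=N$ and average over $w$.

For the second bound, let $\beta=\sum_r\min_v\mathcal D^v(r)$. For $r\sim\mathcal D^{w_1}$, put $L_v=\log(\mathcal D^{w_1}(r)/\mathcal D^v(r))$, with positive and negative parts $L_v^\pm$. Since $\log x\le x-1$, we have $\mathbb E L_v^-\le TV(\mathcal D^{w_1},\mathcal D^v)$. Hence $\mathbb EL_v^+=\mathbb EL_v+\mathbb EL_v^-\le\alpha+\sqrt{\alpha/2}$. By Jensen's inequality,

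$$
\beta=\mathbb E\,e^{-\max_vL_v}\ge \exp\Big(-\sum_{v\ne w_1}\mathbb EL_v^+\Big)\ge e^{-(K-1)(\alpha+\sqrt{\alpha/2})}.
$$

Now let the chameleon sample from $\beta^{-1}\min_v\mathcal D^v$. Then $P_c\le P/\beta$ pointwise, where $P=(\mathcal D^w)^{\otimes N}$. The chameleon is therefore accused with probability at most $\frac1{N\beta}\sum_cP(c\text{ is accused})=\frac1{N\beta}$. ∎

**Proof of Proposition 2.** Apply (1) with $M=K$ and $P_j=(\mathcal D^{w_j})^{\otimes(N-1)}$, for which $KL(P_j\|P_1)\le(N-1)\alpha$. ∎

**Proof of Proposition 3.** Let $P_j=(\mathcal D^{w_j})^{\otimes(N-1)}$, and let $\rho$ be the largest value of $\sum_r\sqrt{\mathcal D^w(r)\mathcal D^{w'}(r)}$ over $w\ne w'$. The chameleon guesses a word of maximum likelihood given the other players' responses. This guess is wrong with probability

$$
\frac1K\sum_{\mathbf r}\Big(\sum_jP_j(\mathbf r)-\max_jP_j(\mathbf r)\Big)\le\frac1K\sum_{i<j}\sum_{\mathbf r}\sqrt{P_i(\mathbf r)P_j(\mathbf r)}\le\frac{K-1}2\rho^{N-1}.
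$$

Let $P,Q$ be two response distributions that attain $\rho$. The first bound follows from the Cauchy–Schwarz inequality:

$$
\alpha^2\le\Big(\sum_r|\sqrt P-\sqrt Q|\,(\sqrt P+\sqrt Q)\Big)^2\le(2-2\rho)(2+2\rho).
$$

For the second bound, we use the inequality $KL(G\|P)\ge g(P(A))\,(G(A)-P(A))^2$, which holds for all distributions $G,P$ and events $A$, with $\infty\cdot0=0$ [7]. We may assume $\rho>0$. Take $G=\sqrt{PQ}/\rho$ and $A=\{P>Q\}$. Then $P(A)-Q(A)\ge\alpha/2$, and both $g(P(A))$ and $g(Q(A))$ are at least $\varphi$. Thus

$$
-2\log\rho=KL(G\|P)+KL(G\|Q)\ge\frac\varphi2\big(P(A)-Q(A)\big)^2\ge\frac{\varphi\alpha^2}8. \qquad ∎
$$

### A.2 Proof for the Achievability Result

**Proof of Proposition 4.** Give player 1 an extra turn $N+1$ with the forced, invalid response $r_{N+1}=\varnothing$. This does not change the game. The $N-1\ge2$ non-chameleons vote alike, so the accused player is now always the speaker of the first invalid response. Fix $c$ and the chameleon's private randomness.

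Let $t$ be a turn of the chameleon. Condition on the values of $r_1,\dots,r_{t-1}$ and on their being valid. These sets are nested, since only $r_1\subseteq W$ can have come from the chameleon. Their validity therefore says exactly that $w^*\in r_{t-1}$. Each non-chameleon response $r_i$ among them was chosen with probability $\binom{m_{i-1}-1}{l}^{-1}$, whichever word of $r_{t-1}$ is the secret. Hence $w^*$ is uniform on $r_{t-1}$.

The response $r_t$ is now determined, and it is valid for at most $m_t$ secrets. So the set $B$ of secrets in $r_{t-1}$ that make it invalid satisfies

$$
|B|\ \ge\ m_{t-1}-m_t\ =\ l. \tag{2}
$$

All secrets in $B$ lead to the same continuation: the non-chameleons yet to speak say $null$, and all non-chameleons vote for $c$. The chameleon thus makes the same guess for all these secrets, and is right for at most one of them. Every accusation of the chameleon arises in this way from exactly one turn and history. By (2), *an accused chameleon guesses wrongly with probability at least $1-1/l$.*

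A chameleon with $c\ge2$ hears only valid responses before its turn. By (2) again, it is accused with probability at least $l/m_{c-1}=1/(N+2-c)$. A chameleon with $c=1$ is always accused, for its response at turn $1$ or $N+1$. Averaging gives

$$
\Pr(\text{Non-chameleons win})\ \ge\ \frac1N\Big(1+\sum_{c=2}^N\frac1{N+2-c}\Big)\frac{l-1}l\ =\ \frac{H_N}{N}\,\frac{l-1}{l}.
$$

Finally, since $N\ge3$ and $\log4<1.4$, we have $H_N\ge\frac{11}6+\int_4^{N+1}\frac{dx}x>\log(N+1)+0.4$.

*Tightness.* Let the chameleon remove any $l$ words from $r_{c-1}$. Let it guess a word of $r_N$ if $c=1$ and $r_N\ne null$, and one of the words it removed otherwise. Then $|B|=l$, and its guess lies in $B$ whenever it is accused. Both uses of (2) are then equalities. ∎

### A.3 Counterexamples to the Printed Converse Bounds

In both examples, the non-chameleons vote unanimously and the vote is response-determined.

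**Example 1 (Proposition 1 of [1]).** Let $q=\lceil\log(4N)\rceil+1$, $M=4N^2$, $\varepsilon=1/(4N)$, and $W=\{1,\dots,q\}^M$. A response is a pair $(j,b)$ of a coordinate and a symbol. A non-chameleon chooses $j$ uniformly. It then takes $b=w^*(j)$ with probability $\varepsilon$, and each other symbol with probability $a=(1-\varepsilon)/(q-1)\ge\varepsilon$. This strategy is $1$-KL pairwise concealing, because

$$
KL(\mathcal D^w\|\mathcal D^{w'})\le(a-\varepsilon)\log\frac a\varepsilon\le\frac{\log(4N)}{q-1}\le1.
$$

Call a response *bad* if it repeats an earlier coordinate or has $b=w^*(j)$. The non-chameleons vote for the speaker of the first bad response, or for player 1 if there is none.

With probability at least $1-N\varepsilon-N^2/M=\frac12$, no response before the chameleon's is bad. Given this event and the earlier responses, every unmentioned coordinate of $w^*$ is uniform. The chameleon's response is then bad with probability at least $1/q$. Moreover, the responses and votes depend on $w^*$ only through the at most $N$ mentioned coordinates, so any guess is right with probability at most $q^{N-M}$. Against every chameleon, therefore,

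$$
\Pr(\text{Non-chameleons win})\ge\frac1{2q}-q^{N-M}\ge\frac1{4q}.
$$

This is of order $1/\log N$. The printed bound is below $2/N$, so it fails for large $N$.

**Example 2 (Proposition 3 of [1]).** Let $K=2$. Each non-chameleon says the secret with probability $3/4$, says $null$ otherwise, and votes for player 1. Here $\alpha=3/2$ and $\varphi(w_1,w_2)=\varphi(w_2,w_1)=2\log3$, so the printed bound is $6\cdot27^{-(N-1)/2}$.

If $c=1$ and all non-chameleons say $null$, the chameleon is accused and has no information about the secret. Against every chameleon, therefore,

$$
\Pr(\text{Non-chameleons win})\ge\frac1{2N}\,16^{-(N-1)/2},
$$

which exceeds the printed bound for large $N$.
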